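# Exact Simplicial Depth Contours and Sample Convex Hulls for Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial depth contours of an elliptical distribution are ellipsoids, but beyond the plane their sizes have been known only for special families. Here they are determined for every elliptical distribution in $\mathbf R^d$, $d\ge2$, with nonsingular scatter matrix and no atom at its center. The result follows from an identity for $n\ge d$ independent spherically symmetric vectors without atoms at the origin. Their symmetric convex hull covers a given point with the same probability as a randomly rotated ellipsoid whose semiaxes are the $d$ largest absolute values of their first coordinates. A signed version holds for the ordinary convex hull. For the same class of distributions, the expected number of faces of each dimension of the sample convex hull is expressed through one- and two-dimensional marginals. This solves Sylvester's problem for the whole class.

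*AMS subject classifications.* Primary 62H05, 60D05; secondary 52A22, 62G30.

*Key words and phrases.* Simplicial depth, halfspace depth, depth contours, elliptical distributions, random polytopes, absorption probability, Sylvester's problem.

## 1. Introduction

A depth function orders the points of $\mathbf R^d$ by their centrality in a distribution, and its contours serve as multivariate quantiles. The standard model for such methods is the elliptical one. Extending work of Liu and Singh (1993), Zuo and Serfling (2000) showed that in this model the usual depths have the form $g((x-\mu)'\Sigma^{-1}(x-\mu))$. They also treated the almost sure convergence of sample contours to the corresponding ellipsoids.

This paper identifies the function $g$, and hence the limiting contours, for the *simplicial depth* of Liu (1990). For the halfspace depth, $g$ comes directly from a univariate tail probability. For the simplicial depth one needs the probability that the convex hull of a random sample covers a given point. This *absorption probability* is a classical object of geometric probability, and exact results fall into three groups.

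- At a center of symmetry it is distribution-free [Wendel (1962); see Kabluchko and Tarasov (2026) for recent developments].
- In the plane there are formulas for broad classes of distributions [Jewell and Romano (1982), Mendroš and Nagy (2025)].
- In general dimension there are formulas for normal samples [Kabluchko and Zaporozhets (2020)], and related formulas for the beta and beta prime families [Kabluchko (2021)].

The situation is similar for the expected face numbers of the sample convex hull, which is the outermost sample halfspace contour. They are known for normal samples [Affentranger and Schneider (1992), Baryshnikov and Vitale (1994)] and for the beta and beta prime families [Kabluchko, Thäle and Zaporozhets (2020), Kabluchko (2021)]. They are also known for beta vectors with unequal parameters [Kabluchko and Steigenberger (2025)] and normal vectors with unequal variances [Kabluchko and Schange (2025)]. These computations use special structure. In particular, the decomposition underlying the beta calculations essentially characterizes the beta-type families [Ruben and Miles (1980)]. For general spherical distributions, the results known to us are planar or asymptotic, or leave integrals over $d$-tuples of points unevaluated [Efron (1965), Carnal (1970), Dwyer (1991)].

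We show that spherical symmetry alone suffices. Throughout, $d\ge2$, scatter matrices are nonsingular, and there is no atom at the center. No density or moment is assumed unless stated.

In Section 3 we reduce the absorption probability to univariate order statistics, for independent spherical vectors that need not be identically distributed (Theorem 3.1). This gives the exact simplicial depth contours (Theorem 3.2) and shows how they are generated by the halfspace contours (Theorem 3.3). It also gives an integral formula (Theorem 3.4) and, under a uniform integrability condition, a high-dimensional limit (Theorem 3.5).

In Section 4 we find the probability that prescribed observations span a face of the convex hull (Theorem 4.1). All expected face numbers follow, as does the solution of Sylvester's problem (Corollaries 4.1 and 4.2).

Notation is fixed in Section 2. Appendix A contains the proofs, and Appendix B the three lemmas on which they rest.

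## 2. Elliptical distributions and depth functions

Call a random vector $X$ in $\mathbf R^d$ *spherical* if its law is invariant under orthogonal maps and $P(X=0)=0$. Such a vector gives probability zero to every hyperplane. Let $\xi$ and $\xi'$ be its first two coordinates, and put
$$F(t)=P(\xi\le t),\qquad S(r)=P(\xi^2+\xi'^2>r^2).$$
Then $F$ is continuous and symmetric. It is strictly increasing on $(-R_{\max},R_{\max})$, where $R_{\max}\le\infty$ is the essential supremum of $\|X\|$.

A distribution $P$ is *elliptical* if it is the law of $\mu+\Sigma^{1/2}X$, with $X$ spherical and $\Sigma$ positive definite. We then write
$$\delta(x)=\big((x-\mu)'\Sigma^{-1}(x-\mu)\big)^{1/2},$$
and $\xi$, $F$, $S$ refer to $X$.

**Example 2.1** (Halfspace depth). For elliptical $P$, the depth of Tukey (1975) is $HD(x;P)=1-F(\delta(x))$. Its contour of level $y\in(0,1/2)$ is $\{\delta=q(y)\}$, where $q(y)=F^{-1}(1-y)$. □

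**Example 2.2** (Hull and simplicial depths). For random vectors $X_1,\dots,X_n$ put
$$K_n=\operatorname{conv}(X_1,\dots,X_n),\qquad K_n^*=\operatorname{conv}(\pm X_1,\dots,\pm X_n).$$
For a random sample from $P$, the *hull depth of order* $n$ is $CD_n(x;P)=P(x\in K_n)$. It is affine invariant, and it equals the probability that $x$ has positive sample halfspace depth. The simplicial depth is $SD=CD_{d+1}$. □

For $t=(t_1,\dots,t_m)$ with nonzero entries, and $U$ uniform on the unit sphere of $\mathbf R^m$, define
$$e(r;t)=P\Big(r^2\sum_{j=1}^m U_j^2/t_j^2\le1\Big),\qquad r\ge0 .$$
This is the probability that a uniformly rotated centered ellipsoid with semiaxes $|t_j|$ covers a given point at distance $r$ from the origin. We write $\kappa_d$ for the volume of the unit ball of $\mathbf R^d$, and
$$W_{m,l}=2^{1-l}\sum_{i=m}^{l-1}\binom{l-1}{i}.$$
By Wendel's theorem, $W_{m,l}$ is the probability that the convex hull of $l$ independent symmetric vectors in $\mathbf R^m$, each giving no mass to hyperplanes, contains the origin.

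## 3. Exact form of depth contours

**Theorem 3.1.** *Let $X_1,\dots,X_n$, $n\ge d$, be independent spherical vectors in $\mathbf R^d$, possibly with different laws, and with first coordinates $\xi_1,\dots,\xi_n$. Let $T=(T_1,\dots,T_d)$ list the $d$ largest of the $\xi_i$, and let $T^*$ list the $d$ largest of the $|\xi_i|$. Then, for every $x\in\mathbf R^d$,*
$$P(x\in K_n^*)=E\,e(\|x\|;T^*),\tag{1}$$
$$P(x\in K_n)=E\big[\operatorname{sgn}(T_1\cdots T_d)\,e(\|x\|;T)\big].\tag{2}$$

**Remarks 3.1.** (i) At $x=0$, (2) reduces to Wendel's formula. If all $E\|X_i\|$ are finite, integration over $x$ gives $E\operatorname{vol}(K_n)=\kappa_dE(T_1\cdots T_d)$. For normal samples this is the formula of Efron (1965).

(ii) Identity (1) gives the exact law of the value of a random linear program:
$$\min\Big\{\sum_i|\lambda_i|:\ \sum_i\lambda_iX_i=x\Big\}\ \overset d=\ \|x\|\Big(\sum_{j=1}^d U_j^2/T_j^{*2}\Big)^{1/2},$$
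with $U$ independent of $T^*$. The left side involves the whole $d\times n$ data matrix, while the right side involves only one row.

(iii) The theorem concerns coverage of one point at a time. It makes no assertion about joint coverage of several points.

For the simplicial depth the signs can be removed.

**Theorem 3.2.** *Let $P$ be elliptical. From $d+1$ independent copies of $|\xi|$ discard the smallest, and call the others $T_1^*,\dots,T_d^*$. With $U$ independent and uniform on the unit sphere, put*
$$\rho=\Big(\sum_{j=1}^dU_j^2/T_j^{*2}\Big)^{-1/2}.$$
*Then*
$$SD(x;P)=2^{-d}P(\rho\ge\delta(x)).\tag{3}$$
*The distribution function of $\rho$ is continuous, and strictly increasing on $(0,R_{\max})$. For $0<\alpha<2^{-d}$, the $\alpha$-trimmed region $\{SD\ge\alpha\}$ is therefore $\{\delta\le r_\alpha\}$, where $r_\alpha$ is the $(1-2^d\alpha)$-quantile of $\rho$.*

This identifies the function $g$ and the radii $r_\alpha$ in Theorems 3.3 and 3.4 of Zuo and Serfling (2000). More generally, every hull depth is an average over ellipsoids whose semiaxes are radii of halfspace contours. The averaging measure does not depend on $P$.

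**Theorem 3.3.** *Let $P$ be elliptical and $n>d$. Then*
$$CD_n(x;P)=\int_0^{1/2}w_n(y)\int_{[0,y]^d}e\big(\delta(x);q(s_1),\dots,q(s_d)\big)\,ds\,dy,\tag{4}$$
*where $w_n(y)=(n-d)\binom nd\big(y^{n-d-1}+(1-y)^{n-d-1}\big)$.*

*Consequently, if $P$ and $Q$ are elliptical and $HD(\cdot;P)\le HD(\cdot;Q)$ on $\mathbf R^d$, then $CD_n(\cdot;P)\le CD_n(\cdot;Q)$ on $\mathbf R^d$ for every $n>d$.*

The comparison does not require the radii to be stochastically ordered. For example, it applies when $P$ is uniform on the unit sphere of $\mathbf R^3$ and $Q$ is standard normal.

Next we give a formula whose number of integrations does not grow with $d$ or $n$. For $r>0$ put
$$\omega_r(t)=\begin{cases}t/\sqrt{t^2-r^2},&|t|>r,\\ it/\sqrt{r^2-t^2},&|t|<r,\end{cases}\qquad \Omega_r(p)=\int_p^\infty\omega_r(t)\,F(dt).$$
For $l>m\ge1$ put
$$J_{m,l}(r)=\binom lm\operatorname{Im}\int_{-\infty}^\infty\Omega_r(p)^m\,d\big[F(p)^{l-m}\big],$$
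$$J^*_{m,l}(r)=2^m\binom lm\operatorname{Im}\int_0^\infty\Omega_r(p)^m\,d\big[(2F(p)-1)^{l-m}\big].$$
These functions are defined for almost every $r$, and they are integrable with respect to $dr/r$ (Lemma B.3).

**Theorem 3.4.** *Let $P$ be elliptical, $n>d$ and $\delta=\delta(x)$. Then*
$$CD_n(x;P)=W_{d,n}-\frac2\pi\int_0^\delta\Big(1-\frac{r^2}{\delta^2}\Big)^{d/2-1}J_{d,n}(r)\,\frac{dr}r.\tag{5}$$

**Example 3.1.** Let $P$ be uniform on the unit sphere of $\mathbf R^3$, so that $\xi$ is uniform on $[-1,1]$. For $|p|<r<1$ we have $2\Omega_r(p)=\sqrt{1-r^2}+i\sqrt{r^2-p^2}$. Hence $J_{3,4}(r)=\frac{3\pi}8r^2(1-\frac54r^2)$, and
$$SD(x;P)=\tfrac18(1-\|x\|^2)^2,\qquad\|x\|\le1.$$
Integration over the ball returns the classical mean volume $4\pi/105$ of a random inscribed tetrahedron. □

In high dimension the inner contours depend only on the harmonic mean of the radius.

**Theorem 3.5.** *For each $d$ let $P_d$ be the law of a spherical vector in $\mathbf R^d$ with norm $R_d$. Assume that $\nu_d=ER_d^{-1}<\infty$ and that the variables $(\nu_dR_d)^{-1}$ are uniformly integrable. Then, as $d\to\infty$,*
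$$\sup_x\Big|2^dSD(x;P_d)-\exp\big(-d^2\nu_d^2\|x\|^2/\pi\big)\Big|\to0 .$$

## 4. Faces of the outermost sample contour

Almost surely, all proper faces of $K_n$ and $K_n^*$ are simplices. The next theorem gives the probability of each candidate face.

**Theorem 4.1.** *Let $X_1,\dots,X_n$ be independent spherical vectors in $\mathbf R^d$, possibly with different laws, and let $S_i$ be the function $S$ of $X_i$. Fix $1\le k\le d<n$ and put $m=d-k+1$. Let $T$ list the $m$ largest of $\xi_{k+1},\dots,\xi_n$, and $T^*$ the $m$ largest of their absolute values. Then $\Delta=\operatorname{conv}(X_1,\dots,X_k)$ satisfies*
$$P(\Delta\text{ is a face of }K_n)=1-W_{m,n-k}+\frac2\pi\int_0^\infty\prod_{i=1}^kS_i(r)\;E\operatorname{Im}\prod_{j=1}^m\omega_r(T_j)\,\frac{dr}r,\tag{6}$$
$$P(\Delta\text{ is a face of }K_n^*)=\frac2\pi\int_0^\infty\prod_{i=1}^kS_i(r)\;E\operatorname{Im}\prod_{j=1}^m\omega_r(T_j^*)\,\frac{dr}r.\tag{7}$$

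Write $f_j$ for the number of $j$-dimensional faces.

**Corollary 4.1.** *Let $1\le k\le d$ and $m=d-k+1$. For a random sample of size $n\ge d+2$ from an elliptical distribution,*
$$Ef_{k-1}(K_n)=\binom nk\Big[1-W_{m,n-k}+\frac2\pi\int_0^\infty S(r)^kJ_{m,n-k}(r)\,\frac{dr}r\Big].$$
*If the distribution is centered at the origin, then also*
$$Ef_{k-1}(K_n^*)=2^k\binom nk\,\frac2\pi\int_0^\infty S(r)^kJ^*_{m,n-k}(r)\,\frac{dr}r.$$

**Corollary 4.2.** *Let $P$ be elliptical and $n>d$. A new observation from $P$ has halfspace depth zero in a sample of size $n$ with probability*
$$1-W_{d,n}+\frac2\pi\int_0^\infty S(r)J_{d,n}(r)\,\frac{dr}r .$$
*The probability that $d+2$ independent observations are not in convex position (Sylvester's problem) is*
$$(d+2)\Big[2^{-d}-\frac2\pi\int_0^\infty S(r)J_{d,d+1}(r)\,\frac{dr}r\Big].$$

**Remarks 4.1.** (i) For the uniform distribution on a disk, the last expression evaluates to the classical value $35/(12\pi^2)$.

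(ii) By the face criterion of Donoho (2005), (7) is the probability that $\ell_1$-minimization recovers a given vector with support $\{1,\dots,k\}$ from measurements with columns $X_1,\dots,X_n$.

## Appendix A: Proofs

We borrow three devices.

- Hulls are decomposed along their facets, as in Rényi and Sulanke (1963) and Efron (1965).
- The point $x$ is randomized within a scale family and the resulting transform is inverted, as Kabluchko and Zaporozhets (2020) do with normal laws.
- Faces are detected by projecting along them, as in Kabluchko, Thäle and Zaporozhets (2020).

The new steps are Lemmas B.1 and B.2. The first shows that, for one particular scale family, the facet integral factorizes whatever the radial law.

For $a>0$, let $\pi_a$ be the law of $aZ/\sqrt{2\mathcal E}$, where $Z$ is standard normal in $\mathbf R^d$ and $\mathcal E$ is an independent standard exponential variable. Its density is $\kappa_d^{-1}a^2(a^2+\|x\|^2)^{-d/2-1}$. Put
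$$\varphi(t)=\frac t{\sqrt{a^2+t^2}},\qquad\Psi(p)=\int_p^\infty\varphi\,dF,\qquad\Lambda(dp)=d\,\Psi(p)^{d-1}\varphi(p)\,F(dp).$$
Since $\varphi$ is odd, $\Psi$ is even and the signed measure $\Lambda$ is odd. Conditioning on $Z$ gives
$$\int e(\|x\|;t)\,\pi_a(dx)=E\exp\Big(-\frac{a^2}2\sum_jZ_j^2/t_j^2\Big)=\prod_{j=1}^d|\varphi(t_j)|.\tag{A.1}$$

We also use the following uniqueness principle.

**(U)** If $c>0$ and $\int_0^\infty g(u)(z+u)^{-c}du$ converges absolutely and vanishes for all $z>0$, then $g=0$ almost everywhere.

Indeed, this integral is the Laplace transform of $s^{c-1}\hat g(s)/\Gamma(c)$, where $\hat g$ is the Laplace transform of $g$.

**Proof of Theorem 3.1.** We first show that, for every $a>0$,
$$E\pi_a(K_n^*)=E\prod_{j=1}^d\varphi(T_j^*),\qquad E\pi_a(K_n)=E\prod_{j=1}^d\varphi(T_j).\tag{A.2}$$

(a) Suppose the $X_i$ have a common bounded, compactly supported density. Let $h$ be the distance from the origin to the hyperplane through $X_1,\dots,X_d$.

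Up to a null set, $K_n^*$ is the disjoint union of the simplices $\operatorname{conv}(0,\Phi)$ over its facets $\Phi$. There are $2^d\binom nd$ candidate facets. Given its vertices, the candidate $\operatorname{conv}(X_1,\dots,X_d)$ is a facet with probability $(2F(h)-1)^{n-d}$. Lemma B.1 gives
$$E\pi_a(K_n^*)=2^d\binom nd\int_0^\infty(2F(p)-1)^{n-d}\Lambda(dp).$$
Conditioning on the least entry of $T^*$ shows that this equals $E\prod_j\varphi(T_j^*)$.

For $n=d$, both sides of the second identity in (A.2) vanish. For $n>d$, the indicator of $K_n$ is almost everywhere a signed sum of the indicators of $\operatorname{conv}(0,\Phi)$ over its facets. The sign is positive exactly when $0$ and $K_n$ lie on the same side of $\Phi$. Hence
$$E\pi_a(K_n)=\binom nd\int_0^\infty\big(F(p)^{n-d}-F(-p)^{n-d}\big)\Lambda(dp)=\binom nd\int_{-\infty}^\infty F(p)^{n-d}\Lambda(dp).$$
Conditioning on the least entry of $T$ shows that this equals $E\prod_j\varphi(T_j)$.

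(b) Each side in (A.2) is the expectation of a bounded, continuous, symmetric function of $(X_1,\dots,X_n)$. By weak approximation, (A.2) extends to random samples from any spherical law.

Now apply it to a mixture $\sum_is_iP_i$ of the laws $P_i$ of the $X_i$. Both sides are homogeneous polynomials of degree $n$ in $s$. Equating the coefficients of $s_1\cdots s_n$ gives (A.2) in general.

(c) Both sides of (1) and of (2) are bounded functions of $\|x\|$. By (A.1) and (A.2), the two sides have the same integral against every $\pi_a$. Principle (U), with $u=\|x\|^2$ and $z=a^2$, shows that they agree almost everywhere.

The left sides are continuous in $x$. Indeed, at $x=0$ the origin is almost surely interior to $K_n^*$, and otherwise a fixed $x$ almost surely lies on no hyperplane spanned by $d$ of the points with distinct indices. The right sides are continuous because the $|\xi_i|$ are almost surely distinct and nonzero, so that $\sum_jU_j^2/T_j^2$ and its starred version have no atoms. Thus (1) and (2) hold everywhere. □

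**Proof of Theorems 3.2 and 3.3.** By affine invariance, take $\mu=0$ and $\Sigma=I$. Put
$$I(p)=\int_{(p,\infty)^d}\operatorname{sgn}(t_1\cdots t_d)\,e(\|x\|;t)\,F(dt_1)\cdots F(dt_d).$$
The integrand is odd in each $t_j$, so $I(p)=I(|p|)$. Conditioning on the largest discarded value in (2) and in (1) gives
$$P(x\in K_n)=\binom nd\int_{-\infty}^\infty I\,d[F^{n-d}],\qquad P(x\in K_n^*)=2^d\binom nd\int_0^\infty I\,d[(2F-1)^{n-d}].$$
Substituting $|p|=q(y)$ and $t_j=q(s_j)$ in the first formula gives (4). For $n=d+1$, the second expression is $2^d$ times the first. Together with (1), this gives (3).

We saw above that $\rho$ has no atoms. It lies between the least and the greatest entry of $T^*$. With positive probability, all $d+1$ copies of $|\xi|$ fall in any prescribed open subinterval of $(0,R_{\max})$. This proves the strict monotonicity.

For the comparison, note that halfspace depth equals $1/2$ only at the center, so $P$ and $Q$ have the same center $\mu$. Let $\lambda=\max_{x\ne\mu}\delta_Q(x)/\delta_P(x)$. Along a maximizing ray, the hypothesis reads $1-F_P(r)\le1-F_Q(\lambda r)$. Hence $\lambda q_P\le q_Q$.

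The function $e(r;t)$ is nonincreasing in $r$, nondecreasing in each $|t_j|$, and unchanged when $(r,t)$ is multiplied by $\lambda$. Since $\delta_Q\le\lambda\delta_P$, the integrand of (4) for $P$ is at most that for $Q$. □

**Proof of Theorem 3.4.** By (2) and Wendel's theorem,
$$CD_n(x;P)=W_{d,n}-E\big[\operatorname{sgn}(T_1\cdots T_d)(1-e(\delta;T))\big].$$
Insert Lemma B.3(i), and interchange the integrations using Lemma B.3(ii).

Suppose $T$ and $T^*$ consist of the $m$ largest values, respectively absolute values, among $l>m$ independent copies of $\xi$. Conditioning on the largest discarded value gives, for almost every $r$,
$$E\operatorname{Im}\prod_j\omega_r(T_j)=J_{m,l}(r),\qquad E\operatorname{Im}\prod_j\omega_r(T^*_j)=J^*_{m,l}(r).\tag{A.3}$$
The first identity, with $m=d$ and $l=n$, yields (5). □

**Proof of Theorem 3.5.** Let $d\ge4$. The density of $\xi$ is
$$F'(t)=c_dE\big[R_d^{-1}(1-t^2/R_d^2)_+^{(d-3)/2}\big],\qquad c_d\sim(d/2\pi)^{1/2}.$$
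Rescale so that $2dc_d\nu_d=1$. With $V_d=(\nu_dR_d)^{-1}$,
$$2dF'(t)=E\big[V_d(1-t^2\nu_d^2V_d^2)_+^{(d-3)/2}\big].$$
This is at most $1$. It tends to $1$ for each $t$, by uniform integrability and because $d\nu_d^2\to0$. By dominated convergence, for $p\ge0$,
$$d\,(1-2\Psi(p))\to p+\int_p^\infty(1-\varphi(t))\,dt=\sqrt{a^2+p^2}.$$

By (A.1),
$$E(1+a^2/\rho^2)^{-d/2}=E\prod_j\varphi(T_j^*)=(d+1)\int_0^\infty(2\Psi(p))^d\,2F'(p)\,dp .$$
The integrand, including the factor $d+1$, is bounded by the probability density $(d+1)(2F(-p))^d2F'(p)$. This density converges pointwise to the probability density $e^{-p}$. We may therefore pass to the limit, which is
$$\int_0^\infty e^{-\sqrt{a^2+p^2}}\,dp=aK_1(a)=Ee^{-a^2/(4\mathcal E)},$$
where $K_1$ here denotes the modified Bessel function.

Also $E(1+a^2/\rho^2)^{-d/2}=E\exp(-a^2\chi_d^2/(2\rho^2))$, with $\chi^2_d$ independent of $\rho$. Since $\chi_d^2/d\to1$ in probability, $\rho^2/d$ converges in law to $2\mathcal E$. Thus $P(\rho\ge r)-e^{-r^2/(2d)}\to0$ uniformly in $r$. Finally $1/(2d)=2dc_d^2\nu_d^2\sim d^2\nu_d^2/\pi$, and (3) completes the proof. □

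**Proof of Theorem 4.1.** Condition on $X_1,\dots,X_k$, and project orthogonally along their affine hull onto the complementary $m$-dimensional linear subspace. The affine hull is mapped to a point $v$, whose norm $h$ is its distance from the origin.

By general position and separation, $\Delta$ is a face of $K_n$ exactly when $v$ lies outside the convex hull of the projections of $X_{k+1},\dots,X_n$. Likewise, $\Delta$ is a face of $K_n^*$ exactly when $v$ lies outside their symmetric convex hull.

The projected vectors are conditionally independent and spherical, with one-dimensional marginals distributed as $\xi_{k+1},\dots,\xi_n$. There are $n-k\ge m$ of them, so Theorem 3.1 applies in dimension $m$. If $m=1$, identities (1) and (2) still hold, directly from $e(r;t)=\mathbf 1\{r\le|t|\}$ and the symmetry and continuity of the marginals. The two face probabilities are therefore
$$1-W_{m,n-k}+E\big[\operatorname{sgn}(T_1\cdots T_m)(1-e(h;T))\big]\qquad\text{and}\qquad E[1-e(h;T^*)],$$
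where $h$ is independent of $T$ and $T^*$.

Insert Lemma B.3(i). By Lemma B.2,
$$E(1-r^2/h^2)_+^{m/2-1}=\prod_{i\le k}S_i(r)\le1.$$
Lemma B.3(ii) then justifies Fubini's theorem, and (6) and (7) follow. □

**Proof of Corollaries 4.1 and 4.2.** For Corollary 4.1, use affine invariance and (A.3), and sum (6) and (7) over the candidate faces.

A new observation has sample depth zero exactly when it lies outside the hull of the sample. This is (6) with $k=1$ and $n+1$ points. Among $d+2$ points in general position, at most one lies in the hull of the others. Since $W_{d,d+1}=2^{-d}$, the last formula follows. □

## Appendix B: Three lemmas on spherical vectors

### B.1. The content of a random cone

**Lemma B.1.** *Let $X_1,\dots,X_d$ be independent with a common bounded, compactly supported spherical density $f$. Let $h$ be the distance of their affine hull from the origin. For every $a>0$ and every bounded Borel function $w$,*
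$$E\big[w(h)\,\pi_a(\operatorname{conv}(0,X_1,\dots,X_d))\big]=\int_0^\infty w(p)\,\Lambda(dp).$$

**Proof.** Below, $C$ denotes positive constants depending only on $d$. For $z_1,\dots,z_d\in\mathbf R^{d-1}$, let $D$ be the determinant with columns $(1,z_i)$. Put $f_p(z)=f(p,z)$ and $b=\sqrt{a^2+p^2}$.

*Reduction to one hyperplane.* The affine Blaschke–Petkantschin formula [Schneider and Weil (2008), Theorem 7.2.7] states, for bounded rotation invariant $G$, that
$$EG(X_1,\dots,X_d)=C\int_0^\infty\!\!\int G\big((p,z_1),\dots,(p,z_d)\big)\,|D|\prod_if_p(z_i)\,dz\,dp.$$
We also have
$$\int_0^1a^2s^{d-1}(a^2+s^2\|y\|^2)^{-d/2-1}ds=d^{-1}(a^2+\|y\|^2)^{-d/2}.$$
Integrating along rays, the simplex with vertices $0$ and $(p,z_i)$ therefore has $\pi_a$-measure
$$Cp\,|D|\,E_\lambda\Big(b^2+\Big\|\sum_i\lambda_iz_i\Big\|^2\Big)^{-d/2},$$
where $\lambda$ is uniform on the standard simplex with $d$ vertices. The expectation in the lemma is thus $C\int_0^\infty w(p)\,p\,A(p)\,dp$, where
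$$A(p)=\int D^2\,E_\lambda\Big(b^2+\Big\|\sum_i\lambda_iz_i\Big\|^2\Big)^{-d/2}\prod_if_p(z_i)\,dz.$$

*Separation of the variables.* Let $B$ be the unit ball of $\mathbf R^{d-1}$, and let $\|y\|<b$. The map $\theta\mapsto\theta/(b+\theta'y)$ has Jacobian $b(b+\theta'y)^{-d}$. It takes $B$ onto an ellipsoid of volume $\kappa_{d-1}b(b^2-\|y\|^2)^{-d/2}$. Put $y=sz$ and continue analytically from small real $s$ to $s=i$. This gives
$$(b^2+\|z\|^2)^{-d/2}=\kappa_{d-1}^{-1}\int_B(b+i\theta'z)^{-d}\,d\theta.$$

Feynman's identity states that $E_\lambda(\sum_j\lambda_ju_j)^{-d}=\prod_ju_j^{-1}$ when all $\operatorname{Re}u_j>0$. Apply it with $u_j=b+i\theta'z_j$, and then use Andréief's identity, the integral form of the Cauchy–Binet formula. We obtain
$$A(p)=C\int_B\det M(\theta)\,d\theta,\qquad M(\theta)=\int\begin{pmatrix}1&z'\\z&zz'\end{pmatrix}\frac{f_p(z)}{b+i\theta'z}\,dz.$$
All integrands are bounded, since $|b+i\theta'z|\ge b$ and $f$ is bounded with compact support.

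*Evaluation of the determinant.* As $f_p$ is even, $M(\theta)$ maps the vector $(b,i\theta)$ to $(F'(p),0)$. A column operation gives $\det M=b^{-1}F'(p)\det M_0$, where $M_0$ is the lower right block. By evenness again,
$$M_0(\theta)=\int zz'\frac b{b^2+(\theta'z)^2}f_p(z)\,dz .$$
This is the Jacobian matrix of the map
$$\theta\mapsto\int z\arctan(\theta'z/b)f_p(z)\,dz.$$
By spherical symmetry, this map has the form $\gamma(\|\theta\|)\theta/\|\theta\|$, with $\gamma$ nondecreasing and $\gamma(0)=0$. Hence
$$\int_B\det M_0\,d\theta=\kappa_{d-1}\gamma(1)^{d-1}.$$

Write the density of the first two coordinates of $X_1$ as $f_2(t^2+y^2)$. Then
$$\gamma(1)=2\int_0^\infty s\arctan(s/b)f_2(p^2+s^2)\,ds .$$
On the other hand, substitute $t^2=p^2+\eta^2$ in the definition of $\Psi$ and pass to polar coordinates:
$$\Psi(p)=\int_0^\infty\!\!\int_{-\infty}^\infty\frac{\eta\,f_2(p^2+\eta^2+y^2)}{\sqrt{b^2+\eta^2}}\,dy\,d\eta=\int_0^\infty sf_2(p^2+s^2)\int_{-s}^s\frac{dv}{\sqrt{b^2+s^2-v^2}}\,ds.$$
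The inner integral equals $2\arctan(s/b)$, so $\gamma(1)=\Psi(p)$. Therefore
$$pA(p)=C\varphi(p)F'(p)\Psi(p)^{d-1}.$$
This proves the lemma up to a factor depending only on $d$.

*The constant.* Take $w=1$ and let $a\to0$. The left side of the lemma tends to the mean normalized solid angle of the cone generated by $X_1,\dots,X_d$. This mean is $2^{-d}$, because the $2^d$ cones obtained by changing signs tile the space and have the same law. The right side is $\Psi(0)^d$, which also tends to $2^{-d}$. The factor is therefore $1$. □

### B.2. The distance to a random flat

Here $y_+^c$ means $y^c$ for $y>0$ and $0$ otherwise, also when $c\le0$.

**Lemma B.2.** *Let $X_1,\dots,X_k$, $k\le d$, be independent spherical vectors. Let $h_k$ be the distance of their affine hull from the origin. Then, for $r>0$,*
$$E(1-r^2/h_k^2)_+^{(d-k-1)/2}=\prod_{i=1}^kS_i(r).$$

**Proof.** Let $Y$ be spherical in $\mathbf R^m$, $m\ge2$. The beta distribution of the normalized sum of two squared coordinates gives
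$$P(Y_1^2+Y_2^2>r^2)=E(1-r^2/\|Y\|^2)_+^{m/2-1}.\tag{B.1}$$
This settles the case $k=1$.

Now let $k<d$, put $m=d-k+1$ and $h=h_k$, and condition on $X_1,\dots,X_k$. The flat $\{y:y'X_i=1,\ i\le k\}$ has dimension $m-1$, and its point $y_0$ nearest to the origin has norm $1/h$.

Let $Y$ be the projection of $X_{k+1}$ onto the $m$-dimensional linear span of this flat. Put $s=\|Y\|$, and let $\zeta$ be the component of $Y$ along $y_0$. Imposing the further constraint $y'X_{k+1}=1$ gives
$$h_{k+1}^{-2}=h^{-2}+\frac{(1-\zeta/h)^2}{s^2-\zeta^2}.$$
With $\beta=1-r^2/h^2$, completing the square yields
$$(s^2-\zeta^2)(1-r^2/h_{k+1}^2)=\beta(s^2-r^2)-(\zeta-r^2/h)^2.\tag{B.2}$$
If $\beta\le0$, then $h_{k+1}\le r$ and there is no contribution.

Suppose $\beta>0$. The right side of (B.2) equals $\beta(s^2-\zeta^2)-r^2(1-\zeta/h)^2$, so it can be positive only for $|\zeta|<s$. Given $s$, the density of $\zeta$ is $c\,s^{2-m}(s^2-\zeta^2)_+^{(m-3)/2}$, where $c^{-1}=\int_{-1}^1(1-v^2)^{(m-3)/2}dv$. The conditional mean of $(1-r^2/h_{k+1}^2)_+^{(m-3)/2}$ is thus
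$$c\,s^{2-m}\int_{-\infty}^\infty\big(\beta(s^2-r^2)-v^2\big)_+^{(m-3)/2}dv=\beta^{m/2-1}(1-r^2/s^2)_+^{m/2-1}.$$
By (B.1), the mean of the last factor is $S_{k+1}(r)$. Induction on $k$ completes the proof. □

### B.3. An inversion formula

Part (i) below is a case of the formula of Cifarelli and Regazzini (1990) for Dirichlet means. We include a short proof.

**Lemma B.3.** (i) *Let $|t_1|,\dots,|t_m|$ be distinct and nonzero. Let $h>0$, with $h\ne|t_1|$ if $m=1$. Then*
$$\operatorname{sgn}(t_1\cdots t_m)\,(1-e(h;t))=\frac2\pi\int_0^h\Big(1-\frac{r^2}{h^2}\Big)^{m/2-1}\operatorname{Im}\prod_j\omega_r(t_j)\,\frac{dr}r.$$

(ii) *Let $\xi_1,\dots,\xi_l$ be first coordinates of independent spherical vectors in $\mathbf R^d$. Let $T$ list the $m\le l$ largest of them, or the $m$ largest of their absolute values. Then*
$$\int_0^\infty E\Big|\operatorname{Im}\prod_j\omega_r(T_j)\Big|\,\frac{dr}r<\infty.$$

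**Proof.** (i) Both sides are odd in each $t_j$, so assume that all $t_j>0$. Put $\tau_j=t_j^{-2}$ and $Q=\sum_jU_j^2\tau_j$, and define
$$g(s)=\sin\Big(\frac\pi2\#\{j:\tau_j>s\}\Big)\prod_j|s-\tau_j|^{-1/2}.$$
For $z>\max_j\tau_j$,
$$E(z-Q)^{-m/2}=\prod_j(z-\tau_j)^{-1/2}=\frac1\pi\int\frac{g(s)}{z-s}\,ds.$$
The first equality is a Gaussian integral in polar coordinates. The second is Cauchy's formula around the cut $(-\infty,\max_j\tau_j]$.

The left member equals $\frac m2\int P(Q>v)(z-v)^{-m/2-1}dv$. In the right member, use
$$\frac1{z-s}=\frac m2\int_{-\infty}^s(s-v)^{m/2-1}(z-v)^{-m/2-1}dv .$$
Principle (U), after a reflection and a shift, gives
$$P(Q>v)=\frac1\pi\int_v^\infty(s-v)^{m/2-1}g(s)\,ds$$
for almost every $v$. By continuity this holds for all $v$, except $v=\tau_1$ when $m=1$. Now substitute $v=h^{-2}$ and $s=r^{-2}$.

(ii) Each $\xi_i$ is distributed as $V_i\cos\alpha$, where $V_i$ is the norm of the first two coordinates and $\alpha$ is an independent uniform angle. Integrating over $\alpha$ gives
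$$E\big[|\omega_r(\xi_i)|;\,|\xi_i|>r\big]=S_i(r),$$
$$E\big[|\omega_r(\xi_i)|;\,|\xi_i|<r\big]=L_i(r):=\frac1\pi E\log\Big|\frac{V_i+r}{V_i-r}\Big|.$$
By Jensen's inequality and the scale invariance of $dr/r$, we have $L_i\in L^c(dr/r)$ for every finite $c\ge1$.

The product $\prod_j\omega_r(T_j)$ is real unless some $|T_j|<r$. Hence the expectation in (ii) is at most
$$\sum_{|I|=m}\Big[\prod_{i\in I}(S_i+L_i)-\prod_{i\in I}S_i\Big].$$
Each term of the expansion contains a factor $L_i$, and $S_i\le1$. Hölder's inequality finishes the proof. □
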